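# A SHARP THRESHOLD FOR A REGULARIZED SPLIT COMMON FIXED POINT SCHEME WITH ANALYTIC AREA-PRESERVING MAPPINGS OF THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof for the regularized scheme of Mewomo and Taiwo uses a uniform Lipschitz bound on the iterates of an asymptotically demicontractive mapping $U$. We study the scheme without this bound when $U$ is a real-analytic diffeomorphism of the plane with Jacobian one. We prove that $U$ has finite order, has a single periodic point, or is a twist, which rotates concentric circles through a nonconstant angle. In the first two cases, the scheme converges for every admissible regularization sequence $\{\alpha_n\}$. For a twist, it converges if $n\alpha_n\to0$. If $\liminf n\alpha_n>0$ and the relaxation parameter is not $1/2$, then every twist has an anchor for which the limits of the scheme fill an open set of non-solutions. An explicit rational mapping shows that the Lipschitz bound cannot be omitted for $\alpha_n=1/(n+1)$.

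**Keywords.** split common fixed point problem, asymptotically demicontractive mapping, area-preserving mapping, regularization.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 37E30, 37E40.

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, and let $A:E_1\to E_2$ be a bounded linear operator. We write $Fix(U)$ for the fixed point set of a mapping $U$ and $I$ for the identity. Given $U:E_1\to E_1$ and $T:E_2\to E_2$, the *split common fixed point problem* asks for an element of

$$\Gamma=\{x\in Fix(U): Ax\in Fix(T)\}. \tag{1.1}$$

Censor and Segal [1] posed it as an extension of the split feasibility problem of Censor and Elfving [2].

For an asymptotically demicontractive $U$ and a demimetric $T$, Mewomo and Taiwo [3] proposed a self-adaptive regularized scheme. When $E_1$ is a Hilbert space, it reads

$$\begin{cases} y_n=x_n-\gamma_nA^*J(I-T)Ax_n,\\ w_n=\alpha_nf(x_n)+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\tau)w_n+\tau U^nw_n,\quad n\ge1,\end{cases} \tag{1.2}$$

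where $f$ is a contraction and $J$ is the normalized duality mapping of $E_2$. We call $\{\alpha_n\}\subset(0,1)$ *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The standard example, familiar from Halpern's iteration [4, 5], is $\alpha_n=1/(n+1)$.

Theorem 3.1 of [3] asserts strong convergence of (1.2) to a point of $\Gamma$. At inequality (3.18), its proof uses that $U$ is uniformly Lipschitzian, which is not among the listed hypotheses. This condition has accompanied iterations with the powers $U^n$ since the work of Schu [6] and Liu [7]. It has been relaxed to a uniform Hölder condition [8] and to asymptotic nonexpansiveness in the intermediate sense [9]. Both relaxations still force $U^nx_n-U^nx_n'\to0$ for bounded sequences with $x_n-x_n'\to0$. For further non-Lipschitzian classes, see [10].

Very simple conservative mappings lack this property. If $U$ rotates each circle about the origin through an angle depending on the radius, then nearby orbits separate linearly in $n$, although the distance to the fixed point never changes.

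This leads us to examine (1.2) for all analytic area-preserving asymptotically demicontractive mappings of the plane. We prove that these twists are the only possible source of failure (Theorems 3.1 and 3.2). We also show that they share one threshold: the scheme converges when $n\alpha_n\to0$, while for $\tau\neq1/2$ it fails for suitable data when $\liminf n\alpha_n>0$. Thus $\alpha_n\sim1/(n\log n)$ works for the whole class, and the standard choice works for no twist. Theorem 3.3 locates the false limits with a sharp constant. Theorem 3.4 shows that, for suitable admissible sequences, failure occurs on an open set of starting points.

We adapt three known ideas. Lemma 3.2 is a two-step variant of Maingé's subsequence argument [11]. The study of points that an iterate moves radially comes from the classical approach to the Poincaré–Birkhoff theorem [12, Appendix 9]. The nested arcs in Theorem 3.3 are a nonautonomous form of the horseshoe construction in [13].

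Section 2 contains definitions and auxiliary facts, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and the real inner product. *Analytic* always means real-analytic. A mapping $U:\mathbb R^2\to\mathbb R^2$ is called:

(i) *$\kappa$-asymptotically demicontractive*, where $0\le\kappa<1$, if $Fix(U)\ne\emptyset$ and there are numbers $\kappa_n\geq 1$ with $\kappa_n\to1$ such that

$$|U^nx-p|^2\le\kappa_n^2|x-p|^2+\kappa|x-U^nx|^2\quad(x\in\mathbb R^2,\ p\in Fix(U),\ n\ge1); \tag{2.1}$$

(ii) *area-preserving* if it is a diffeomorphism of $\mathbb R^2$ with $\det DU\equiv1$ (so orientation is preserved too);

(iii) a *twist about $p$* if $Uz=p+(z-p)e^{i\theta(|z-p|)}$, where $\theta\in C^1[0,\infty)$ is nonconstant and $0<\theta(r)<2\pi$ for $r>0$.

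A twist is area-preserving, has $p$ as its only fixed point, and satisfies (2.1) with $\kappa=0$ and $\kappa_n=1$. We do not require $\theta$ to be monotone.

A mapping $T$ on a smooth Banach space is *$\beta$-demimetric* [14], where $\beta<1$, if $Fix(T)\neq\emptyset$ and

$$\langle x-p,J(x-Tx)\rangle\ge\tfrac{1-\beta}{2}\|x-Tx\|^2\quad\text{for all }x\text{ and all }p\in Fix(T). \tag{2.2}$$

Any $p$ satisfying this inequality for all $x$ is fixed. Hence $Fix(T)$ is closed and convex.

**Lemma 2.1.** *Let $d_k,\lambda_k\ge0$ satisfy $\limsup(d_{k+1}-d_k)\le0$ and $\sum\lambda_k=\infty$, and let $\eta>0$. Suppose that, for all large $k$, $d_k\ge\eta$ implies $d_{k+1}\le d_k-\lambda_k$. Then $\limsup d_k\le\eta$.*

*Proof.* Since the series diverges, $d_k<\eta$ infinitely often. Let $\varepsilon>0$. After a sufficiently late such index, the sequence increases only from values below $\eta$, and by at most $\varepsilon$. It therefore stays below $\eta+\varepsilon$. $\square$

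A point $x$ is *recurrent* for $U$ if $U^{n_k}x\to x$ for some $n_k\to\infty$.

**Lemma 2.2** (Poincaré recurrence; see [15])**.** *If $U$ is area-preserving and maps a bounded open set $\Omega$ into itself, then almost every point of $\Omega$ is recurrent.*

**Lemma 2.3** (Łojasiewicz; see [16, Chapter 6])**.** *Let $F\not\equiv0$ be analytic on a connected open subset of $\mathbb R^2$. Then the zero set of $F$ is discrete or contains a regular analytic arc.*

If $F$ takes both signs, its zero set disconnects the domain, so the second alternative holds.

## 3. Main Results

Throughout this section, $E_1=\mathbb R^2$ and $E_2$ is a smooth real Banach space. The mapping $U$ is $\kappa$-asymptotically demicontractive, $T$ is $\beta$-demimetric, and $f$ is a contraction with coefficient $\nu<1$. We assume that $\Gamma\ne\emptyset$ and that $I-T$ is demiclosed at $0$, that is, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$. As in [3], the parameters satisfy:

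(a) $\{\alpha_n\}$ is admissible;

(b) $0<\tau<1-\kappa$;

(c) with $e_n=(I-T)Ax_n$ and a fixed $\mu\in(2\beta-1,1)$,

$$\gamma_n=\frac{(1-\mu)\|e_n\|^2}{2|A^*Je_n|^2}\ \text{ if }e_n\ne0,\qquad \gamma_n=0\ \text{ otherwise}.$$

We begin with the structure of $U$.

**Lemma 3.1.** *Let $U$ be area-preserving and $p\in Fix(U)$. Then the recurrent points of each power $U^q$, $q\geq1$, are dense, and*

$$\big||U^jx-p|^2-|x-p|^2\big|\le\kappa|U^jx-x|^2\quad(x\in\mathbb R^2,\ j\in\mathbb Z). \tag{3.1}$$

*If $U$ is also analytic and $U\neq I$, then $Fix(U)=\{p\}$.*

*Proof.* Take $p=0$. By (2.1), $|U^nx|\le\kappa_n|x|+\sqrt\kappa\,(|x|+|U^nx|)$, so $|U^nx|\le C|x|$ for all $n\ge0$. For each open disc $B$, the set $\bigcup_{n\ge0}U^n(B)$ is therefore bounded and is mapped into itself. Lemma 2.2 gives the density assertion.

If $U^{n_k}x\to x$, then $U^{n_k+j}x\to U^jx$, and (2.1) yields

$$|U^jx|^2\le|x|^2+\kappa|U^jx-x|^2.$$

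By continuity, this holds for every $x$. Applying it also to the pair $(U^jx,-j)$ proves (3.1).

In particular, $U$ is $\kappa$-demimetric, so $Fix(U)$ is convex. If $U$ is analytic and has two fixed points, it fixes a segment and hence a whole line. Letting $p$ run over this line in (2.2), we see that $x-Ux$ is always orthogonal to the line. In suitable Cartesian coordinates, $U(s,t)=(s,g(s,t))$ with $g(s,0)=0$. Since $\partial_tg=\det DU=1$, we get $U=I$. $\square$

Suppose now that $U\ne I$ is analytic and area-preserving, and place its fixed point at $0$. By (3.1),

$$\frac{1-\kappa}{1+\kappa}|x|\le|U^jx|\le\frac{1+\kappa}{1-\kappa}|x|. \tag{3.2}$$

As $U$ preserves orientation, $x\mapsto Ux/x$ has winding number zero along circles about $0$. Hence there is an analytic function $\Theta:\mathbb C\setminus\{0\}\to\mathbb R$ with $Ux/|Ux|=e^{2\pi i\Theta(x)}x/|x|$. Put $\Theta_n=\sum_{j=0}^{n-1}\Theta\circ U^j$. Then

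$$\Theta_{n+j}=\Theta_n+\Theta_j\circ U^n,\qquad \Theta_n(x)\in\mathbb Z\iff U^nx=x. \tag{3.3}$$

Indeed, if $U^nx=\lambda x$ with $\lambda>0$, then (3.1) gives $|\lambda^2-1|\le\kappa(\lambda-1)^2$, which forces $\lambda=1$.

**Theorem 3.1.** *Let $U$ be analytic, area-preserving and asymptotically demicontractive. Then one of the following holds:*

(A) *$U^q=I$ for some $q\ge1$;*

(B) *$U$ has exactly one periodic point;*

(C) *$U$ is a twist.*

*Proof.* Suppose that (A) and (B) fail. We may assume that $Fix(U)=\{0\}$ and $U^qv=v$ for some $v\ne0$ and $q\geq1$. All circles and annuli below are centred at $0$.

**Step 1:** *Every regular analytic arc in $Fix(U^n)$, $n\geq1$, lies on a circle.*

Near a point of the arc, choose analytic coordinates $(s,t)$ in which the arc is $t=0$. If the area form is $\varrho\,ds\,dt$, replace $t$ by $\int_0^t\varrho(s,t')\,dt'$, so that it becomes $ds\,dt$. Since $U^n\ne I$ is analytic,

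$$U^n(s,t)=(s,t)+t^k\big(g_1(s),g_2(s)\big)+O(t^{k+1})$$

for some $k\ge1$ and analytic $(g_1,g_2)\not\equiv0$. The Jacobian equals $1+kg_2(s)t^{k-1}+O(t^k)$. Thus $g_2\equiv0$ and $g_1\not\equiv0$.

Let $Q(s,t)$ be the function $|x|^2$ in these coordinates. Then

$$Q\circ U^n-Q=\partial_sQ(s,0)\,g_1(s)\,t^k+O(t^{k+1}).$$

By (3.1), the left side is $O(t^{2k})$. Hence $\partial_sQ(s,0)g_1(s)\equiv0$, and so $Q(s,0)$ is constant.

**Step 2:** *Let $l\in\mathbb Z$. If $\Theta_n-l$ takes both signs in an open annulus, then it vanishes on a circle $C$ in that annulus, and $U(C)=C$.*

By Lemma 2.3, the zero set contains a regular analytic arc. By (3.3) and Step 1, this arc lies on a circle $C$, and analyticity gives $\Theta_n=l$ on all of $C$. The regular analytic Jordan curve $U(C)$ also consists of fixed points of $U^n$, so it is a circle by Step 1. It encloses the same area as $C$ and therefore equals $C$.

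**Step 3:** *$U$ is a twist.*

The number $\Theta_q(v)$ is an integer, and $\Phi=\Theta_q-\Theta_q(v)$ is not identically zero. By analyticity along rays, the radii of the circles on which $\Phi$ vanishes identically have no accumulation point in $(0,\infty)$. Let $(r_1,r_2)$ be a component of the complement of this set of radii in $(0,\infty)$.

The annulus $\mathcal A=\{r_1<|x|<r_2\}$ is invariant under $U^q$, which fixes its boundary pointwise. By Step 2, $\Phi$ does not change sign in $\mathcal A$. Choose $x\in\mathcal A$ that is recurrent for $U^q$ and has $\Phi(x)\ne0$. Then

$$|\Theta_{nq}(x)-\Theta_{nq}(v)|=\Big|\sum_{j=0}^{n-1}\Phi(U^{jq}x)\Big|\to\infty.$$

Fix a bounded open annulus containing $x$ and $v$. Apply Step 2 to each integer strictly between $\Theta_{nq}(x)$ and $\Theta_{nq}(v)$. For a given $n$, distinct integers give distinct circles. Thus the annulus contains infinitely many $U$-invariant circles.

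On every line through $0$, the zeros of the analytic function $|Uz|^2-|z|^2$ now have an accumulation point. Hence $|Uz|=|z|$ everywhere. In polar coordinates, $U$ is $(r,\psi)\mapsto(r,\psi+2\pi\Theta)$, and $\det DU=1$ gives $\partial_\psi\Theta=0$.

So $Uz=ze^{i\theta(|z|)}$, where $e^{i\theta(r)}=U(r)/r$ is analytic up to $r=0$. Since $Fix(U)=\{0\}$, we can arrange that $0<\theta<2\pi$ on $(0,\infty)$. Finally, $\theta$ is nonconstant, because otherwise $U^qv=v$ would give $U^q=I$. $\square$

We turn to the scheme. If $U$ is area-preserving, then it is demimetric by Lemma 3.1, so $\Gamma$ is closed and convex. Let $P_\Gamma$ be the metric projection onto $\Gamma$, and let $x^*$ be the fixed point of the contraction $P_\Gamma f$. It is the unique point of $\Gamma$ with

$$\langle f(x^*)-x^*,x-x^*\rangle\le0\quad\text{for all }x\in\Gamma. \tag{3.4}$$

Write $\hat\alpha_n=\alpha_n+\alpha_{n+1}$.

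**Lemma 3.2.** *Let $U$ be area-preserving, and suppose that the sequence $\{x_n\}$ in (1.2) does not converge to $x^*$. Then there are $v\notin Fix(U)$ and an infinite set $\mathcal N\subset\mathbb N$ such that, along $\mathcal N$,*

$$w_n,\ w_{n+1},\ U^nw_n,\ U^{n+1}w_{n+1}\to v \tag{3.5}$$

*and*

$$|w_{n+1}-x^*|^2-|w_n-x^*|^2=O(\hat\alpha_n). \tag{3.6}$$

*Proof.* By (2.2), $\langle x_n-x^*,A^*Je_n\rangle\ge\frac{1-\beta}2\|e_n\|^2$. Thus $\gamma_n$ is well defined, and (c) gives

$$|y_n-x^*|^2\le|x_n-x^*|^2-\frac{1+\mu-2\beta}{1-\mu}|x_n-y_n|^2,\qquad \|e_n\|\le\frac{2\|A\|}{1-\mu}|x_n-y_n|. \tag{3.7}$$

Put $d_n=|x_n-x^*|^2$ and $\bar d_n=|w_n-x^*|^2$. By (3.1),

$$d_{n+1}\le\bar d_n-\tau(1-\kappa-\tau)|w_n-U^nw_n|^2. \tag{3.8}$$

Consequently,

$$|x_{n+1}-x^*|\le|w_n-x^*|\le(1-(1-\nu)\alpha_n)|x_n-x^*|+\alpha_n|f(x^*)-x^*|,$$

so $\{x_n\}$ and $\{w_n\}$ are bounded.

Set $\sigma=1-\nu^2$ and $h_n=\langle f(x^*)-x^*,w_n-x^*\rangle$. From $|z+z'|^2\le|z|^2+2\langle z',z+z'\rangle$, convexity and (3.7), we obtain, for some $c>0$,

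$$\begin{aligned}\bar d_n&\le\alpha_n\nu^2d_n+(1-\alpha_n)|y_n-x^*|^2+2\alpha_nh_n\\&\le(1-\sigma\alpha_n)d_n+2\alpha_nh_n-c|x_n-y_n|^2.\end{aligned} \tag{3.9}$$

Choose $0<\eta<\limsup d_n$. Lemma 2.1, applied to the even and the odd subsequences, shows that there is an infinite set $\mathcal N$ on which

$$d_n\ge\eta\quad\text{and}\quad d_{n+2}>d_n-\tfrac12\sigma\eta\,\hat\alpha_n. \tag{3.10}$$

For $n\in\mathcal N$, consider the four successive increments of $d_n,\bar d_n,d_{n+1},\bar d_{n+1},d_{n+2}$. Each is at most $C\hat\alpha_n$, and their sum is at least $-C\hat\alpha_n$. Hence each is $O(\hat\alpha_n)$, which proves (3.6).

By (3.8) and (3.9), the quantities $|w_j-U^jw_j|$ and $|x_j-y_j|$, for $j=n,n+1$, then tend to zero along $\mathcal N$. Shrinking $\mathcal N$ so that $x_n\to v$, we obtain (3.5). By (3.7) and demiclosedness, $Av\in Fix(T)$.

Suppose that $Uv=v$. Then $v\in\Gamma$, so $h_n$ and $h_{n+1}$ have a nonpositive limit along $\mathcal N$ by (3.4). Also $d_n,d_{n+1}\to|v-x^*|^2\ge\eta$. Adding (3.8) and (3.9) at the indices $n$ and $n+1$ gives $d_{n+2}-d_n\le(-\sigma\eta+o(1))\hat\alpha_n$, contrary to (3.10). $\square$

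**Theorem 3.2.** *Let $U$ be analytic and area-preserving. If $U$ is not a twist, or if $n\alpha_n\to0$, then every sequence $\{x_n\}$ generated by (1.2) converges to $x^*$.*

*Proof.* Suppose not, and take $v$ and $\mathcal N$ from Lemma 3.2. We treat the alternatives of Theorem 3.1 in turn. All limits in $n$ are along $\mathcal N$.

**Case A:** $U^q=I$. We may assume that all $n\in\mathcal N$ have the same residue $j$ modulo $q$. Then (3.5) gives $U^jv=v=U^{j+1}v$. Hence $Uv=v$, a contradiction.

**Case B:** $U$ has only one periodic point, which we place at $0$. By (3.3), no $\Theta_j$, $j\geq1$, takes an integer value. Since the punctured plane is connected, $k_j=\lfloor\Theta_j(x)\rfloor$ does not depend on $x$.

By (3.5), there are integers $l_n,l_n'$ with $\Theta_n(w_n)=l_n+o(1)$ and $\Theta_{n+1}(w_{n+1})=l_n'+o(1)$. For each fixed $j\ge1$, (3.3) gives

$$\Theta_{n+j+1}(w_n)=l_n+\Theta_{j+1}(v)+o(1),\qquad \Theta_{n+j+1}(w_{n+1})=l_n'+\Theta_j(v)+o(1).$$

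The two left sides have the same integer part. Hence $k_{j+1}-k_j=l_n'-l_n$ for all large $n\in\mathcal N$. It follows that $k_{j+1}-k_j$ is an integer $l$ independent of $j$. Therefore

$$\Theta_j(v)-jl=\sum_{k=0}^{j-1}\big(\Theta(U^kv)-l\big)$$

is bounded in $j$. But $\Theta-l$ never vanishes and has constant sign, and by (3.2) the orbit of $v$ lies in a compact subset of the punctured plane. So the sum is unbounded, a contradiction.

**Case C:** $U$ is a twist and $n\alpha_n\to0$. Its centre is $x^*$. Put $r_n=|w_n-x^*|$ and $\rho=|v-x^*|>0$. By (3.6), $r_{n+1}-r_n=o(1/n)$. By (3.5), both $e^{in\theta(r_n)}$ and $e^{i(n+1)\theta(r_{n+1})}$ tend to $1$. Their quotient gives $e^{i\theta(\rho)}=1$, which is impossible. $\square$

We next show that the condition $n\alpha_n\to0$ is sharp for each individual twist. Take $T=I$ and a constant $f\equiv u$, called the *anchor*. Then $y_n=x_n$, and

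$$w_{n+1}=S_n(w_n),\qquad S_n(w)=\alpha_{n+1}u+(1-\alpha_{n+1})\big((1-\tau)w+\tau U^nw\big). \tag{3.11}$$

For a twist about $0$, we have $\Gamma=\{0\}$, and we use the following condition:

(N) either $\tau\ne\frac12$, or there is no $n\ge1$ with $e^{in\theta(r)}\to-1$ as $r\to\infty$.

The mapping $(1-\tau)I+\tau U^n$ sends the circle of radius $r$ onto the circle of radius $r|1-\tau+\tau e^{in\theta(r)}|$. Under (N), this continuous function of $r$ is unbounded, so $S_n$ is surjective. Hence, for every $N$, the mapping $x_1\mapsto w_N$ is a continuous surjection of the plane.

For $v\ne0$ and $\rho>0$, define

$$b(v)=\frac{\langle u-v,v\rangle}{|v|},\qquad \Delta(\rho)=\begin{cases}(2\pi-\theta(\rho))/\theta'(\rho),&\theta'(\rho)>0,\\ \theta(\rho)/|\theta'(\rho)|,&\theta'(\rho)<0.\end{cases}$$

**Theorem 3.3.** *Let $U$ be a twist about $0$, and let $T=I$, $f\equiv u$, $0<\tau<1$ and $v\ne0$.*

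(i) *Assume (N), and let $a=\liminf n\alpha_n\in(0,\infty]$. If $\theta'(|v|)\ne0$ and $b(v)>\Delta(|v|)/a$, then $x_n\to v$ for some starting point $x_1$.*

(ii) *Let $a=\limsup n\alpha_n\in(0,\infty)$. If $x_n\to v$ for some $x_1$, then $\theta'(|v|)\ne0$ and $b(v)\ge\Delta(|v|)/a$.*

*Proof.* Complex conjugation replaces $\theta$ by $2\pi-\theta$ and leaves $\Delta$ unchanged. Using it and a rotation, we may assume that $v=\rho>0$ and $\theta'(\rho)\ge0$. Write $b=b(v)=\operatorname{Re}u-\rho$.

(i) We construct arcs that shrink to $v$, each contained in the image of the preceding one.

**Step 1: the arcs.** Let $k_n=\lfloor n\theta(\rho)/2\pi\rfloor$, so that $k_{n+1}-k_n\in\{0,1\}$. With the local inverse of $\theta$ near $\rho$, define, for large $n$ and $|\phi|\le1$,

$$R_n(\phi)=\theta^{-1}\Big(\frac{2\pi k_n+\phi}{n}\Big).$$

Thus $U^n$ rotates the circle of radius $R_n(\phi)$ through the angle $\phi$. We have $R_n=\rho+O(1/n)$ and $R_n'=O(1/n)$, and the mean value theorem gives

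$$R_{n+1}(0)-R_n(0)=\frac{2\pi(k_{n+1}-k_n)-\theta(\rho)+o(1)}{n\theta'(\rho)}.$$

Put $\varepsilon_n=\sqrt{\alpha_{n+1}}$. Since $a>0$, we have $1/n=O(\varepsilon_n^2)$. Fix $b_1$ with $\Delta(\rho)/a<b_1<b$. Then there is $b_2>0$ such that, for large $n$,

$$-b_2\varepsilon_n^2\le R_{n+1}(0)-R_n(0)\le b_1\varepsilon_n^2. \tag{3.12}$$

Let $\lambda=\tau(1-\tau)/2$. Choose $\delta>0$ and $0<c<K$ with

$$\rho\lambda c^2<b-b_1-|u|\delta,\qquad \rho\lambda K^2>b+b_2+|u|\delta. \tag{3.13}$$

An *$n$-arc* is a curve

$$w(\phi)=R_n(\phi)e^{i\psi(\phi)},\quad|\phi|\le K\varepsilon_n,$$

where $\psi$ is a real $C^1$ function with $|\psi|\le\delta$ and $|\psi'|\le1$. All estimates below are uniform over $n$-arcs, and $n$ is large.

**Step 2: the image of an arc.** Near $\phi=0$, write $1-\tau+\tau e^{i\phi}=M(\phi)e^{i\omega(\phi)}$. The real functions $M$ and $\omega$ are analytic, with

$$M(\phi)=1-\lambda\phi^2+O(\phi^4),\qquad\omega(\phi)=\tau\phi+O(\phi^3).$$

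On an $n$-arc,

$$S_n(w(\phi))=e^{i(\psi+\omega)}\big(R_nM+\varepsilon_n^2E\big),\qquad E=ue^{-i(\psi+\omega)}-R_nM,$$

where $E$ and $E'$ are bounded. Writing $S_n(w(\phi))=\tilde r(\phi)e^{i\tilde\psi(\phi)}$, we obtain

$$\tilde r=R_n(0)-\rho\lambda\phi^2+\varepsilon_n^2\big(\operatorname{Re}(ue^{-i\psi})-\rho\big)+o(\varepsilon_n^2), \tag{3.14}$$

$$\tilde r'=-2\rho\lambda\phi+O(\varepsilon_n^2),\qquad\tilde\psi=\psi+\tau\phi+O(\varepsilon_n^2),\qquad\tilde\psi'=O(1). \tag{3.15}$$

Consider either of the intervals $H_\pm=\pm[c\varepsilon_n,K\varepsilon_n]$. On it, $|\tilde r'|\ge\rho\lambda c\,\varepsilon_n$. By (3.12)–(3.14), there is $c'>0$ such that $\tilde r-R_{n+1}(0)$ exceeds $c'\varepsilon_n^2$ at $|\phi|=c\varepsilon_n$ and is less than $-c'\varepsilon_n^2$ at $|\phi|=K\varepsilon_n$. Moreover, for $|\tilde\phi|\le K\varepsilon_{n+1}$,

$$R_{n+1}(\tilde\phi)-R_{n+1}(0)=O(\varepsilon_{n+1}/n)=o(\varepsilon_n^2).$$

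Hence the equation $\tilde r(\phi)=R_{n+1}(\tilde\phi)$ defines a $C^1$ function $\phi=\phi(\tilde\phi)\in H_\pm$ on the whole interval $|\tilde\phi|\le K\varepsilon_{n+1}$. Its derivative is $O(1/(n\varepsilon_n))=o(1)$. The new angle function $\tilde\psi(\phi(\tilde\phi))$ therefore has slope at most $1$ in absolute value.

**Step 3: control of the angle.** By (3.15), on $H_\pm$ we have

$$\tfrac12\tau c\,\varepsilon_n\le\pm(\tilde\psi-\psi)\le K\varepsilon_n.$$

Use $H_-$ if $\psi(0)\ge0$, and $H_+$ otherwise. Let $D_n=\max|\psi|$. In the first case, $\psi\ge-K\varepsilon_n$, so $-2K\varepsilon_n\le\tilde\psi\le D_n-\frac12\tau c\,\varepsilon_n$. The second case is symmetric. Thus the maximum modulus $D_{n+1}$ of the new angle function satisfies

$$D_{n+1}\le\max\{D_n-\tfrac12\tau c\,\varepsilon_n,\ 2K\varepsilon_n\}\le\delta. \tag{3.16}$$

So the image of the given $n$-arc contains an $(n+1)$-arc.

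Starting with $\psi\equiv0$ at a large index $N$, we obtain $n$-arcs $\mathcal C_n$ with $\mathcal C_{n+1}\subset S_n(\mathcal C_n)$. Since $\sum\varepsilon_n=\infty$, Lemma 2.1 and (3.16) give $D_n\to0$. Hence the arcs shrink to $v$.

The sets of points $w_N\in\mathcal C_N$ whose orbits satisfy $w_j\in\mathcal C_j$ for $N\le j\le n$ are nonempty, compact and decreasing in $n$. Take $w_N$ in their intersection. By (N), it arises from some $x_1$. Then $w_n\to v$, and so $x_n\to v$.

(ii) Put $r_n=|w_n|$. Since $|x_{n+1}|\le r_n$ and $w_{n+1}=x_{n+1}+\alpha_{n+1}(u-x_{n+1})$,

$$r_{n+1}-r_n\le\alpha_{n+1}(b+o(1)).$$

As $\{r_n\}$ converges and $\sum\alpha_n=\infty$, we must have $b\ge0$. Therefore

$$\limsup n(r_{n+1}-r_n)\le ab. \tag{3.17}$$

Both $w_n$ and $U^nw_n$ tend to $v$, so $n\theta(r_n)=2\pi l_n+o(1)$ with integers $l_n\to\infty$. Subtracting consecutive relations gives

$$n\big(\theta(r_{n+1})-\theta(r_n)\big)=2\pi(l_{n+1}-l_n)-\theta(\rho)+o(1). \tag{3.18}$$

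The right side is eventually bounded away from zero. If $\theta'(\rho)=0$, then $n|r_{n+1}-r_n|\to\infty$. By (3.17), $n(r_{n+1}-r_n)\to-\infty$, which contradicts $r_n\ge0$. Thus $\theta'(\rho)>0$.

Since $l_{n+1}-l_n\ge1$ infinitely often, (3.18) gives $\limsup n(r_{n+1}-r_n)\ge\Delta(\rho)$. Comparison with (3.17) completes the proof. $\square$

When (N) holds and $n\alpha_n\to a\in(0,\infty)$, Theorem 3.3 determines all false limits, apart from the case of equality $ab(v)=\Delta(|v|)$. The next result shows that convergence for all admissible sequences cannot be recovered by discarding a null set of starting points.

**Theorem 3.4.** *Let $U$ be an analytic twist about $0$, and let $T=I$, $f\equiv u\ne0$ and $\tau\in(0,1)\setminus\{\frac12\}$. Let $\{\bar\alpha_n\}$ be admissible with $n\bar\alpha_n\to\infty$. Then there is an admissible sequence $\alpha_n=\bar\alpha_n+O(1/n)$ such that $\liminf|x_n|>0$ for all $x_1$ in a nonempty open set.*

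*Proof.* By a rotation, assume that $u>0$. Put $q=|1-2\tau|\in(0,1)$. Since $\theta$ is nonconstant and analytic up to $0$, there is $\rho\in(0,u/3)$ with $\theta'\ne0$ on $(0,3\rho]$. Let

$$X=[-2\rho,-q\rho]\cup[q^2\rho/2,\,2\rho],$$

where the first interval is omitted if $\tau<\frac12$.

We choose $\{\alpha_n\}$ together with a real reference orbit. Take $N$ large, put $\alpha_n=\bar\alpha_n$ for $n<N$, and let $z_N=\rho$. Given $z_n\in X$, put $s_n=1$ if $0<z_n\le\rho$, and $s_n=-1$ otherwise. Choose $\alpha_n\in[\bar\alpha_n,\bar\alpha_n+C/n]$ so that

$$\zeta_n=z_n+\alpha_n(u-z_n)\quad\text{satisfies}\quad e^{in\theta(|\zeta_n|)}=s_n.$$

This is possible with $C=2\pi/(\rho\min_{[q^2\rho/2,3\rho]}|\theta'|)$. Indeed, for large $N$, every $\alpha_n$ in the stated interval gives

$$0<\zeta_n-z_n\le\rho\min\{q/2,1-q\},$$

and $|\zeta_n|$ sweeps out a subinterval of $[q^2\rho/2,3\rho]$ of length at least $C\rho/n$.

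Set $m_n=1-\tau+\tau s_n\in\{1,1-2\tau\}$ and $z_{n+1}=m_n\zeta_n$. Then $z_{n+1}\in X$:

- if $0<z_n\le\rho$, then $z_{n+1}\in[q^2\rho/2,2\rho]$;
- if $z_n>\rho$, then $q\rho\le|z_{n+1}|\le2\rho$, and $z_{n+1}$ has the sign of $1-2\tau$;
- if $z_n<0$, then $\tau>\frac12$ and $z_{n+1}\in[q^2\rho/2,2q\rho]$.

Thus the construction continues, with $\zeta_{n+1}=S_n(\zeta_n)$.

This orbit is stable. Consider the open rectangles

$$B_n=\{\zeta_n+\xi+i\eta:\ |\xi|<n^{-5},\ |\eta|<n^{-3}\}.$$

For $w=\zeta_n+\xi+i\eta\in B_n$, we have $|w|-|\zeta_n|=O(n^{-5})$. Hence $e^{in\theta(|w|)}=s_ne^{i\phi}$ with a real $\phi=O(n^{-4})$, and

$$\frac{S_n(w)-\zeta_{n+1}}{1-\alpha_{n+1}}=m_n(\xi+i\eta)+i\tau s_n\phi\,w+O(n^{-8}).$$

The real part is $m_n\xi+O(n^{-7})$ and the imaginary part is $m_n\eta+O(n^{-4})$, with constants independent of $N$. Since $|m_n|\le1$ and $n\alpha_{n+1}\to\infty$, we get $S_n(B_n)\subset B_{n+1}$ for all $n\ge N$, provided $N$ is large.

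By (N), the starting points with $w_N\in B_N$ form a nonempty open set. For each of them, $\liminf|x_n|=\liminf|w_n|\ge q^2\rho/2$. $\square$

Theorems 3.1–3.3 combine into the following characterization.

**Corollary 3.1.** *Let $U$ be analytic, area-preserving and $\kappa$-asymptotically demicontractive. Let $0<\tau<1-\kappa$ with $\tau\ne\frac12$, and let $\{\alpha_n\}$ be admissible with $n\alpha_n\to a\in[0,\infty]$. The following are equivalent:*

(i) *scheme (1.2) converges to a point of $\Gamma$ for all choices of the remaining data satisfying the standing assumptions;*

(ii) *$a=0$, or $U$ is not a twist.*

*If $\kappa=0$ and $a>0$, these conditions hold exactly when $U$ is a rigid rotation.*

*Proof.* Theorem 3.2 shows that (ii) implies (i). Conversely, let $a>0$ and let $U$ be a twist, which we may centre at $0$. Choose $\rho>0$ with $\theta'(\rho)\ne0$ and a real anchor $u>\rho+\Delta(\rho)/a$. By Theorem 3.3(i), every point in a neighbourhood of $\rho$ is a limit of the scheme. This argument needs only $a=\liminf n\alpha_n>0$.

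If $\kappa=0$, then (3.1) says that $U$ preserves the distance to a fixed point. As at the end of the proof of Theorem 3.1, $U$ is then a rotation or a twist. $\square$

**Example 3.1.** Consider the rational mapping

$$Uz=-z\,\frac{1+i|z|^2}{1-i|z|^2}.$$

It is an analytic twist with $\theta(r)=\pi+2\arctan r^2$, and it is Lipschitzian because $\|DU\|\le1+r\theta'(r)\le3$. Since $\theta(r)\to2\pi$, condition (N) holds for every $\tau\in(0,1)$.

Take $A=T=I$, $f\equiv2$ and $\alpha_n=1/(n+1)$. All the hypotheses listed for [3, Theorem 3.1] are satisfied, and $\Gamma=\{0\}$. However,

$$\Delta(1)=\frac{2\pi-3\pi/2}{2}=\frac\pi4<1=b(1).$$

By Theorem 3.3, some sequence generated by (1.2) converges to $1$, although $U(1)=-i$. Thus the uniform Lipschitz condition used in the proof of that theorem cannot simply be left out. With $\alpha_n=1/((n+2)\log(n+2))$ instead, every sequence converges to $0$ by Theorem 3.2.

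Finally, analyticity alone does not suffice for any admissible sequence.

**Example 3.2.** Let $Uz=-z\exp\big(3i\sin(26\operatorname{Im}(z^2))\big)$. This mapping is analytic and satisfies $|Uz|=|z|$. Since $3<\pi$, we have $Fix(U)=\{0\}$. Take $T=I$, $f\equiv1$ and $0<\tau<\frac12$. We claim that, for every admissible $\{\alpha_n\}$, some sequence generated by (1.2) does not tend to $0$.

The mapping $V=-U$ is odd, so $U^n=(-1)^nV^n$. In polar coordinates, $V$ lifts to

$$(r,t)\mapsto(r,\,t+3\sin G),\qquad G=26r^2\sin2t.$$

Consider a path in the strip $\frac12\le r\le1$ whose $t$-coordinate covers $[0,\ell]$. Its image still meets $t=0$, and we distinguish two cases.

- If $\ell\le\pi/4$, take a subpath crossing $0\le t\le\ell$. On it $G$ takes the value $\ell$, and there the new angle is at least $3\sin\ell\ge2\ell$.
- If $\ell>\pi/4$, take a subpath crossing the interval between the two largest multiples of $\pi/4$ in $[0,\ell]$. On it $G$ changes by more than $2\pi$. So $\sin G=1$ somewhere, and there the new angle is at least $\ell-\pi/2+3>\ell+1$.

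The same holds for negative angles by symmetry. Hence, for large $n$, the lift of $V^n$ maps every path in the strip covering $[-1/n,1/n]$ to one covering $[-4,4]$.

Let $\mathcal C_n$ be a path in $\{|w|\le1,\ \operatorname{Re}w\ge\frac12\}$ on which $\arg w$ has range $[-1/n,1/n]$, and put $L=3/\tau$. For large $n$ of either parity, there is a subpath on which $\arg U^nw$ has range $[-L/n,L/n]$. On this subpath, $|S_n(w)|\le1$ and

$$\arg S_n(w)=(1-\tau)\arg w+\tau\arg U^nw+o(1/n),\qquad \operatorname{Re}S_n(w)\ge\operatorname{Re}w-L^2/n^2.$$

Its image therefore contains a path $\mathcal C_{n+1}$ on which the argument has range $[-1/(n+1),1/(n+1)]$.

Start with an arc $\mathcal C_N$ of the unit circle. For large $N$, the summable losses $L^2/n^2$ keep all subsequent paths in $\operatorname{Re}w\ge\frac12$. Compactness gives an orbit with $w_n\in\mathcal C_n$ for all $n\ge N$.

It remains to reach $w_N$ from some $x_1$. Since $\tau<1-\tau$, for each $x$ the mapping $w\mapsto(x-\tau U^nw)/(1-\tau)$ sends a large closed disc into itself. By Brouwer's theorem it has a fixed point. Thus every $S_n$ is surjective, which proves the claim.

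## 4. Conclusion

For analytic area-preserving asymptotically demicontractive mappings of the plane, the regularized scheme needs no uniform Lipschitz bound when $n\alpha_n\to0$. When $\liminf n\alpha_n>0$ and $\tau\ne1/2$, the mappings for which it can fail are exactly the twists. For twists, we have not settled sequences with $\liminf n\alpha_n=0<\limsup n\alpha_n$, or the case excluded by (N). We also do not determine the measure of the set of bad starting points for a prescribed sequence such as $1/(n+1)$.
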